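# Faster Approximation of Optimal Hazing in Symmetric Repeated Games with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

When players can leave a partner and start over anonymously, cooperation can be protected by opening every relationship with a costly *hazing period*. For symmetric games and strategies with integer payoffs, in the limit of patient players, Berker and Conitzer formalized the search for the cheapest such period as the problem OptRep. They gave a $(1+\varepsilon)$-approximation running in $O(n\log n+n/\varepsilon^2)$ time for $n$ actions. We first give an elementary scheme that runs in $O(n+\min\{n/\varepsilon,1/\varepsilon^2\})$ time. We then reduce the task to $(\min,+)$-convolution. With Liu's recent convolution algorithm, this yields a deterministic scheme running in $\tilde O(n+n^{0.142}\varepsilon^{-1.716})\le\tilde O((n+1/\varepsilon)^{1.858})$ time, where $\tilde O$ hides polylogarithmic factors, including those in the payoffs. We also obtain a faster exact algorithm, and a scheme whose error is only $\varepsilon$ times the largest single-round cost. Finally, we show what further speedups would imply for convolution and negative-triangle problems.

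## 1 Introduction

A threat of retaliation means little to a player who can walk away and find a new partner. What can still deter her is the cost of building a relationship from scratch. Take the symmetric game in Table 1.

| | $D_1$ | $D_2$ | $C_1$ | $C_2$ |
|---|---|---|---|---|
| $D_1$ | 50, 50 | 0, 0 | 150, 0 | 210, 0 |
| $D_2$ | 0, 0 | 49, 49 | 0, 0 | 0, 0 |
| $C_1$ | 0, 150 | 0, 0 | 40, 40 | 0, 0 |
| $C_2$ | 0, 210 | 0, 0 | 0, 0 | 100, 100 |

*Table 1: A game in which one unit of payoff changes the best hazing period.*

The players would like to play $C_2$ forever. Deviating from it gains 110, so the opening rounds must cost a patient player more than 110. Compared with $C_2$, a round of $D_1$, $D_2$ or $C_1$ costs 50, 51 or 60, respectively. However, $C_1$ invites a deviation of its own, and can be played only after more than 50 has been sunk.

The best opening is therefore $(D_2,C_1)$, which costs 111. If we treat $D_1$ and $D_2$ as interchangeable and discard $D_2$, the best opening costs 150. So even an approximation algorithm must respect the incentive constraints exactly, and it cannot simply merge actions of similar cost.

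The fully polynomial-time approximation scheme (FPTAS) of Berker and Conitzer [2024] passes every action over a table of about $1/\varepsilon^2$ entries. This takes cubic time when $n\approx1/\varepsilon$, and they leave a faster scheme as future work. How much of that time is necessary?

### 1.1 Related Work

Berker and Conitzer [2024] introduced OptRep and proved it weakly NP-hard. Besides their FPTAS, they gave an exact $O(n\Delta)$-time algorithm, where $\Delta$ is the gain from deviating at the goal action. Later work treats asymmetric games [Fleischmann et al., 2025] and evolutionary dynamics [Russell et al., 2026]. We know of no earlier improvement to either running time.

Without the intermediate incentive constraints, OptRep is a covering version of Unbounded Subset Sum. Subset Sum has a scheme running in $O(\min\{n/\varepsilon,\,n+\varepsilon^{-2}\log(1/\varepsilon)\})$ time [Kellerer et al., 2003], and Unbounded Knapsack has one running in $\tilde O(n+\varepsilon^{-2})$ time [Jansen and Kraft, 2018]. Approximating Subset Sum [Bringmann and Nakos, 2021] and Knapsack [Chen et al., 2026] both reduce to $(\min,+)$-convolution, which can now be computed in truly subquadratic time [Alman and Vassilevska Williams, 2026]. None of these schemes handles items whose availability depends on the running total.

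We borrow several tools.

- The split into small and large actions follows Ibarra and Kim [1975] and Berker and Conitzer.
- Keeping the least and greatest sum in each short interval is due to Kellerer et al. Their analysis brackets each sum between two stored sums. Here the lower one may violate an incentive constraint, so we use a one-sided invariant.
- Computing these extremes by convolution is due to Bringmann and Nakos, whose lower-bound encoding we also extend.
- Our schedule of convolutions is the usual one for online multiplication [Fischer and Stockmeyer, 1974].
- The halving argument in Claim 1 follows Jansen and Rohwedder [2019].

### 1.2 Overview

Section 2 states the problem. Section 3 shows that $O(1/\varepsilon)$ hazing totals suffice, however many incentive constraints there are. Section 4 presents the deterministic algorithms in Table 2, of which Theorem 2 is our main result. Section 5 describes obstacles to further progress, and Section 6 lists open questions.

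| Guarantee | Berker and Conitzer | This paper |
|---|---|---|
| Ratio $1+\varepsilon$ | $O(n\log n+n/\varepsilon^2)$ | $O(n+\min\{n/\varepsilon,1/\varepsilon^2\})$, Theorem 1 |
| Ratio $1+\varepsilon$ | $O(n\log n+n/\varepsilon^2)$ | $\tilde O(n+n^{0.142}\varepsilon^{-1.716})$, Theorem 2 |
| Exact | $O(n\Delta)$ | $\tilde O(n+\Delta\sqrt{\min\{n,\Delta\}})$, Corollary 1 |
| Additive error $\varepsilon h_{\max}$ | not considered | $\tilde O(n\varepsilon^{-1.835})$, Theorem 3 |

*Table 2: Running times for OptRep. Here $h_{\max}$ is the largest single-round cost. The decimal exponents rely on the convolution algorithm cited in Section 2.2.*

## 2 Preliminaries

### 2.1 Problem Instance

In a symmetric two-player game with integer payoffs, let $p_j$ be the payoff when both players choose action $j$. Let $p_j^*$ be the best payoff from deviating against $j$, and put $p_\Omega=\max_jp_j$. Action $j$ has *hazing cost* $h_j=p_\Omega-p_j$ and *threshold* $t_j=p_j^*-p_\Omega$. The threshold of the goal action, which pays $p_\Omega$, is denoted $\Delta$.

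Berker and Conitzer show that, as the discount factor tends to 1, finding an optimal symmetric equilibrium sequence amounts to the following problem.

**Definition 1 (OptRep).** The input consists of positive integers $h_1,\dots,h_n,\Delta$ and integers $t_1,\dots,t_n$. A finite sequence of actions $(j_1,\dots,j_\ell)$, with repetitions allowed, is *safe* if
$$\sum_{i<k}h_{j_i}>t_{j_k}\qquad\text{for all }k\le\ell.$$
Its *total* is $\sum_ih_{j_i}$. It is *feasible* if it is safe and its total exceeds $\Delta$. The task is to find a feasible sequence of minimum total $H^*$.

A number is *reachable* if it is the total of a safe sequence. In particular, 0 is reachable. The *release point* of action $j$ is $r_j=\max\{t_j+1,0\}$, so $j$ is available at total $x$ exactly when $x\ge r_j$. Throughout, $0<\varepsilon\le1$, and sequences are output in run-length form.

All our algorithms begin with the same $O(n)$-time normalization. If no action has $r_j=0$, there is no feasible sequence. Otherwise, take the cheapest action with $r_j=0$. If its cost exceeds $\Delta$, playing it once is optimal. If not, repeating it shows that
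$$\Delta<H^*\le2\Delta.$$
Every proper prefix of an optimal sequence has total at most $\Delta$. We may therefore discard all actions with $h_j>2\Delta$ or $r_j>\Delta$.

### 2.2 Convolution

Bounds written with $O(\cdot)$ count arithmetic operations, including rounded division, as in the earlier FPTAS. The notation $\tilde O(\cdot)$ hides factors polynomial in $\log(n/\varepsilon)$ and in the bit length of the input numbers.

The $(\min,+)$-convolution of arrays $u,v$ of length $m$ has entries $\min_{i+k=s}(u[i]+v[k])$. Call $\rho\in[1,2]$ a *convolution exponent* if this array can be computed deterministically in $m^\rho(\lambda+\log m)^{O(1)}$ time for $\lambda$-bit integer entries.

Trivially, 2 is a convolution exponent. A deterministic algorithm of Liu achieves exponent $1.8340$. We use that result in the bit-cost form stated by Zhou [2026, Section 1.1 and Lemma 3.9]. It enters only when we substitute a number for $\rho$, and any $\rho\le1.8344$ gives the decimal bounds stated in this paper.

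## 3 Sparse Sets of Hazing Totals

Fix a positive integer $w$ and put $d=2w-2$. The *index* of a number $x$ is $\iota(x)=\lfloor x/w\rfloor$. Note that
$$\iota(x)+\iota(y)=s\quad\Longrightarrow\quad x+y\in[sw,\,sw+d].\tag{1}$$
For a finite set $P$, let $\operatorname{ext}(P)=\{\min P,\max P\}$, with $\operatorname{ext}(\emptyset)=\emptyset$.

A slightly larger total can stand in for a smaller one, because it unlocks at least the same actions. This motivates the following notion.

**Definition 2 (Cover).** For a set $X$ of integers,
$$\operatorname{cov}(X)=\{z\in\mathbb Z:\ z\le x\le z+d\text{ for some }x\in X\}.$$

The cover of a union is the union of the covers. The next lemma shows that thinning a short interval leaves the cover exactly as it was, which is why errors will not accumulate.

**Lemma 1.** *(a) If $\max P-\min P\le d$, then $\operatorname{cov}(\operatorname{ext}(P))=\operatorname{cov}(P)$.*

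*(b) For all $X,Y$, we have $\operatorname{cov}(X+Y)=\operatorname{cov}(X)+Y=X+\operatorname{cov}(Y)$.*

*Proof.* For (a), suppose $z\le y\le z+d$ with $y\in P$. If $\min P\ge z$, then $\min P\in[z,z+d]$. Otherwise, $z\le\max P\le\min P+d<z+d$. The reverse inclusion is immediate. For (b), all three sets equal $X+Y-\{0,\dots,d\}$. ∎

**Lemma 2.** *Let $\rho$ be a convolution exponent. Let $X,Y$ be sets of nonnegative integers, each with all its indices in a range of $m$ consecutive values. Put*
$$Q_s=\{x+y:\ x\in X,\ y\in Y,\ \iota(x)+\iota(y)=s\}.$$
*All the sets $\operatorname{ext}(Q_s)$, with a pair $(x,y)$ producing each element, can be computed in $\tilde O(|X|+|Y|+m^\rho)$ time.*

*Proof.* Renumber both index ranges as $0,\dots,m-1$. Let $u[i]$ and $v[i]$ be the least elements of $X$ and $Y$ with index $i$, using a large sentinel where there is none. The convolution of $u$ and $v$ lists the values $\min Q_s$. To obtain the pairs, convolve $mu[i]+i$ with $mv[k]$ instead, and divide each output by $m$ with remainder. The maxima are found in the same way, using the negated greatest elements. ∎

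For the rest of this section, and in Sections 4.1 and 4.2, set
$$w=\lfloor\varepsilon\Delta/2\rfloor+1,\qquad N=\iota(2\Delta+d)+1.$$
Then $d\le\varepsilon\Delta$ and $N\le4/\varepsilon+3$. An action is *small* if $h_j<w$, and *large* otherwise.

**Definition 3 (Skeleton).** The *skeleton* is $A=\bigcup_{0\le s<N}\operatorname{ext}(P_s)$, where $P_0=\{0\}$ and, for $s\ge1$,
$$P_s=\{a+h_j:\ a\in A,\ j\text{ large},\ r_j\le a,\ \iota(a)+\iota(h_j)=s\}.$$
We write $A_i$ for the elements of $A$ with index $i$.

This recursion is well founded. By (1), $A_i\subseteq\operatorname{ext}(P_{i-1})\cup\operatorname{ext}(P_i)$, where $P_{-1}=\emptyset$. In particular, $|A_i|\le4$. Large costs have index at least 1, so $P_s$ depends only on $A_0,\dots,A_{s-1}$, and hence only on $P_0,\dots,P_{s-1}$. By induction, every element of $A$ is reachable.

**Lemma 3.** *If $x\le2\Delta$ is the total of a safe sequence of large actions, then $x\in\operatorname{cov}(A)$.*

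*Proof.* We use induction on the length of the sequence. The empty sequence is covered by $0\in A$.

Otherwise, write $x=x'+h_j$, where $j$ is the last action, so that $x'\ge r_j$. By induction there is $a\in A\cap[x',x'+d]$. Then $a\ge r_j$ and $a+h_j\in[x,x+d]$. The number $s=\iota(a)+\iota(h_j)$ is at most $\iota(2\Delta+d)<N$, so $a+h_j\in P_s$. Thus $x\in\operatorname{cov}(P_s)$. By (1) and Lemma 1(a), $\operatorname{cov}(P_s)\subseteq\operatorname{cov}(A)$. ∎

It remains to account for small actions. If there are any, let $j_0$ be one with the least release point. If $a\in A$ exceeds $\Delta$, its *completion* is $a$ itself. If $r_{j_0}\le a\le\Delta$, its completion is the first total above $\Delta$ obtained by appending copies of $j_0$. Other elements have no completion. Every completion is the total of a feasible sequence.

**Proposition 1.** *Some element of $A$ has a completion of at most $H^*+d\le(1+\varepsilon)H^*$.*

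*Proof.* Fix an optimal sequence.

**Case 1:** It uses only large actions. Lemma 3 gives $a\in A\cap[H^*,H^*+d]$, which is its own completion.

**Case 2:** It uses a small action. Let $x$ be the total just before the first one, so $r_{j_0}\le x\le\Delta$. Lemma 3 gives $a\in A\cap[x,x+d]$. If $a>\Delta$, its completion is $a\le\Delta+d$. Otherwise its completion is at most $\Delta+h_{j_0}\le\Delta+w-1\le\Delta+d$. ∎

## 4 Algorithms for OptRep

The best completion can be found from $A$ in $O(n+N)$ time. To obtain an FPTAS, it therefore suffices to compute the skeleton.

### 4.1 An Elementary Scheme

We maintain two tables. The entry $E_s$ holds the extremes of the part of $P_s$ seen so far. The entry $C_k$ holds the extreme costs among the *activated* actions whose cost has index $k$. Initially $E_0=\{0\}$ and all other entries, including $E_{-1}$, are empty. There are two operations.

- To *activate* $j$, set $C_k\leftarrow\operatorname{ext}(C_k\cup\{h_j\})$, where $k=\iota(h_j)$.
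- To *offer* a pair $(a,h)$, set $E_s\leftarrow\operatorname{ext}(E_s\cup\{a+h\})$, where $s=\iota(a)+\iota(h)$. Do nothing if $s\ge N$.

Each stored cost remembers its action, and each stored total remembers the pair that produced it. A safe sequence for any $a\in A$ can then be traced back in $O(N)$ steps.

> **Algorithm 1: Sweep for OptRep**
>
> **Input:** a normalized instance and $\varepsilon$. **Output:** a feasible sequence.
>
> 1. Place each large action $j$ in list number $\iota(r_j)$.
> 2. For $i=0,\dots,N-1$:
>    - Let $A_i$ be the elements of $E_{i-1}\cup E_i$ with index $i$.
>    - For each $a\in A_i$, in increasing order, activate all $j$ in list $i$ with $r_j\le a$, and then offer $(a,h)$ for all $h\in\bigcup_kC_k$.
>    - Activate the rest of list $i$.
> 3. Return the sequence for the least completion.

**Theorem 1.** *Algorithm 1 is an FPTAS for OptRep. It runs in $O(n+\min\{n/\varepsilon,1/\varepsilon^2\})$ time and $O(n+1/\varepsilon)$ space.*

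*Proof.* *(a) Correctness:* When the offers for $a$ are made, the activated actions are exactly the large actions with $r_j\le a$. For fixed $a$ and $k$, the extremes of $a+h_j$ over those with cost index $k$ are attained by the costs in $C_k$.

All contributions to $P_s$ come from elements $a$ of index below $s$. By induction, $E_s=\operatorname{ext}(P_s)$ from the start of iteration $s$ onward. So the algorithm computes the skeleton, and Proposition 1 applies.

*(b) Time complexity:* Since $|A_i|\le4$, each list is scanned at most five times. We keep the nonempty entries $C_k$ in a linked list, whose length is at most $\min\{n,N\}$. Each of the at most $2N$ elements of $A$ therefore makes $O(\min\{n,N\})$ offers.

*(c) Space complexity:* The lists take $O(n+N)$ space, and the tables take $O(N)$. ∎

### 4.2 A Subquadratic Scheme

We would like to make many offers at once through Lemma 2. There are two difficulties. The skeleton is revealed gradually, and a convolution cannot check the condition $r_j\le a$. We handle both by cutting the pairs $(\iota(a),\iota(h_j))$ into square tiles, so that each action needs checking in at most one tile.

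Let $L\le N$ be a power of two. Cover the cost indices $1,\dots,N-1$ by the *bands*
$$[1,2),\ [2,4),\ \dots,\ [L/2,L),\quad[L,2L),\ [2L,3L),\ \dots$$
A band $K$ of width $b$ satisfies $b\le L$ and $b\le\min K$. Its *tiles* are the pairs $(I,K)$ with $I=[pb,(p+1)b)$, for integers $p\ge0$ such that $(p+1)b<N$. All these intervals are intervals of integers.

> **Algorithm 2: Tiled sweep for OptRep**
>
> **Input:** a normalized instance, $\varepsilon$ and $L$. **Output:** a feasible sequence.
>
> 1. Assign each large action $j$ to the tile $(I,K)$ with $\iota(r_j)\in I$ and $\iota(h_j)\in K$, if there is one.
> 2. For $i=0,\dots,N-1$, let $A_i$ be the elements of $E_{i-1}\cup E_i$ with index $i$. Then, for each tile $(I,K)$ with $\max I=i$:
>    - (i) Apply Lemma 2 to $X=\bigcup_{i'\in I}A_{i'}$ and $Y=\bigcup_{k\in K}C_k$. Offer the resulting pairs.
>    - (ii) For each action $j$ assigned to this tile, offer $(a,h_j)$ for all $a\in X$ with $a\ge r_j$. Then activate $j$.
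> 3. Return the sequence for the least completion.

**Theorem 2.** *Let $\rho$ be a convolution exponent and $\theta=1/(3-\rho)$. OptRep has a deterministic FPTAS with running time*
$$\tilde O\big(n+n^{1-\theta}\varepsilon^{-2\theta}\big).$$
*With Liu's algorithm, this is $\tilde O(n+n^{0.142}\varepsilon^{-1.716})$, and hence $\tilde O((n+1/\varepsilon)^{1.858})$.*

*Proof.* *(a) Correctness:* The tiles of a band are processed in increasing order of $I$. When $(I,K)$ is reached, the actions with cost index in $K$ fall into three groups.

- If $\iota(r_j)<\min I$, then $j$ is available at every $a\in X$. These are exactly the actions of the band activated so far. Step (i) offers their extreme contributions to each $P_s$.
- If $\iota(r_j)\in I$, step (ii) offers all contributions of $j$ from $X$.
- If $\iota(r_j)>\max I$, then $j$ is unavailable throughout $X$ and contributes nothing.

So every offer is legitimate, and each tile offers the extremes of its contribution to each $P_s$.

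These offers also arrive in time. Suppose $(a,j)$ contributes to $P_s$ with $s<N$. Let $K$ be the band containing $\iota(h_j)$, let $b$ be its width, and let $p=\lfloor\iota(a)/b\rfloor$. Then
$$s\ge pb+\min K\ge(p+1)b.$$
Hence the corresponding tile exists, and it is processed in iteration $(p+1)b-1<s$. By induction, $E_s=\operatorname{ext}(P_s)$ from the start of iteration $s$ onward. Proposition 1 again applies.

*(b) Time complexity:* In a tile of width $b$, we have $|X|\le4b$ and $|Y|\le2b$, so step (i) takes $\tilde O(b^\rho)$ time. A band of width $b$ has at most $N/b$ tiles and so costs $\tilde O(Nb^{\rho-1})\le\tilde O(NL^{\rho-1})$. There are at most $N/L+\log_2L$ bands. Each action takes part in step (ii) at most once, at cost $O(L)$. The total time is
$$\tilde O\big(N^2L^{\rho-2}+nL\big).\tag{2}$$

The two terms are equal at $L^*=(N^2/n)^\theta$.

- If $1\le L^*\le N$, take $L$ to be the largest power of two not exceeding $L^*$. Then (2) is $\tilde O(nL^*)$.
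- If $L^*<1$, then $n>N^2$, and Algorithm 1 takes $O(n)$ time.
- If $L^*>N$, Algorithm 1 takes $O(nN)\le O(nL^*)$ time.

Since $nL^*=n^{1-\theta}N^{2\theta}$, this proves the general bound. For $\rho\le1.8344$ we have $\theta<0.858$. The numerical bound follows because $n(N^2/n)^\theta$ is nondecreasing in $\theta$ when $n\le N^2$. ∎

The same schedule speeds up exact computation, using only ordinary polynomial multiplication.

**Corollary 1.** *OptRep can be solved exactly and deterministically in $\tilde O(n+\Delta\sqrt{\min\{n,\Delta\}})$ time.*

*Proof.* Among actions of equal cost, keep one with the least release point. At most $2\Delta$ actions remain. Take $\varepsilon=1/\Delta$, so that $w=1$, $d=0$ and $N=2\Delta+1$. By Proposition 1, the least completion is $H^*$.

In Lemma 2, each $Q_s$ is now either $\{s\}$ or empty. One polynomial multiplication decides which for all $s$, in $\tilde O(m)$ time. The analysis of Theorem 2 thus applies with $\rho=1$ and $\theta=1/2$.

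The multiplication does not supply pairs, so we recover the sequence separately. From $a\in A\setminus\{0\}$, try $h=1,2,\dots$ until $a-h\in A$ and an action of cost $h$ is available at $a-h$. Continue from $a-h$. Starting at $H^*$, this takes $H^*\le2\Delta$ trials in all. ∎

### 4.3 An Additive Scheme

A ratio of $1+\varepsilon$ says little about long hazing periods. Once $\Delta\ge h_{\max}/\varepsilon$, repeating any opening action achieves it. We now make the error a fraction of the cost of one round, while keeping the time polynomial in $\log\Delta$.

In this subsection, set $w=\lfloor\varepsilon h_{\max}/2\rfloor+1$. Then $d\le\varepsilon h_{\max}$, and an interval of length $O(h_{\max})$ meets $O(1/\varepsilon)$ indices. In the notation of Lemma 2, write $X\oplus Y=\bigcup_s\operatorname{ext}(Q_s)$. By (1) and Lemma 1(a),
$$X\oplus Y\subseteq X+Y,\qquad\operatorname{cov}(X\oplus Y)=\operatorname{cov}(X+Y).\tag{3}$$

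**Theorem 3.** *Let $\rho$ be a convolution exponent. If an OptRep instance has a feasible sequence, one with total at most $H^*+\varepsilon h_{\max}$ can be found deterministically in $\tilde O(n\varepsilon^{-\rho})$ time.*

*Proof.* Sort the actions so that $0=r_1\le\dots\le r_n$, and put $r_{n+1}=\Delta+1$. Let $T_j=r_{j+1}-r_j$, and let $\Sigma_j$ be the set of nonnegative integer combinations of $h_1,\dots,h_j$. The following claim is proved in Appendix A.

**Claim 1.** *In $\tilde O(\varepsilon^{-\rho})$ time for each $j$, we can compute a set $J_j\subseteq\Sigma_j$ of size $O(1/\varepsilon)$, contained in an interval of length $O(h_{\max})$, such that*
$$\operatorname{cov}\big(\Sigma_j\cap[T_j-h_{\max},T_j+h_{\max}]\big)\subseteq\operatorname{cov}(J_j).$$
*Any one element of $J_j$ can be expanded into action multiplicities within the same time.*

Set $X_1=\{0\}$ and
$$X_{j+1}=(X_j\oplus J_j)\cap[r_{j+1},\,r_{j+1}+h_{\max}+d].$$
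Return the sequence for $\min X_{n+1}$.

*(a) Correctness:* Every element of $X_j$ is at least $r_j$, so actions $1,\dots,j$ may be appended to it freely. By induction, all elements of all the $X_j$ are reachable. Those of $X_{n+1}$ also exceed $\Delta$.

Fix an optimal sequence, and let $x_j$ be its first prefix total that is at least $r_j$. Then $x_1=0$, $x_{n+1}=H^*$, and $r_j\le x_j<r_j+h_{\max}$. Each step between $x_j$ and $x_{j+1}$ starts below $r_{j+1}$, so it uses one of the actions $1,\dots,j$. Hence $\sigma=x_{j+1}-x_j$ lies in $\Sigma_j$ and is within $h_{\max}$ of $T_j$.

Suppose $x_j\in\operatorname{cov}(X_j)$, as holds for $j=1$. By Lemma 1(b), Claim 1 and (3),
$$x_{j+1}\in\operatorname{cov}(X_j)+\sigma=X_j+\operatorname{cov}(\{\sigma\})\subseteq X_j+\operatorname{cov}(J_j)=\operatorname{cov}(X_j\oplus J_j).$$
The element covering $x_{j+1}$ lies in $[x_{j+1},x_{j+1}+d]$, so it is kept in $X_{j+1}$. By induction, $H^*\in\operatorname{cov}(X_{n+1})$, and therefore $\min X_{n+1}\le H^*+d$.

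*(b) Time complexity:* Each of the $n$ stages uses Claim 1 and one application of Lemma 2 with $m=O(1/\varepsilon)$. Tracing the pairs backward selects one element of each $J_j$, which Claim 1 expands into runs. ∎

## 5 Obstacles to Faster Schemes

Subset Sum and Knapsack have schemes running in $\tilde O(n+\varepsilon^{-\rho})$ time [Bringmann and Nakos, 2021; Chen et al., 2026], whereas Theorem 2 has a term that mixes $n$ and $\varepsilon$. The next reduction suggests why. Thresholds let different parts of the hazing period use different arrays of costs.

**Theorem 4.** *Suppose we are given integers $x_p[i]$ and $z_q[l]$ for $0\le p,q<M$, $0\le i<L$ and $0\le l\le2L-2$. We are also given a set $F$ of triples $(p,q,k)$ with $0\le k<L$, each carrying an integer $y_{p,q}[k]$. With linearly many arithmetic operations, we can build an OptRep instance with $n=|F|+O(ML)$, and choose $1/\varepsilon=O(ML)$, so that any $(1+\varepsilon)$-approximate solution reveals whether*
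$$x_p[i]+y_{p,q}[k]+z_q[i+k]>0\quad\text{for some }i\text{ and some }(p,q,k)\in F.\tag{4}$$

*Proof.* Let $V\ge1$ bound the absolute values of the given integers. Put
$$Q=3V,\quad W=4MQ,\quad G=2L,\quad B=4MG,\quad\Delta=37BW,\quad\varepsilon=\frac1{152B}.$$
We create three types of actions. Each costs $(\tau B+\text{offset})W+\text{remainder}$, with the following values.

| Type | Label | $\tau$ | Offset | Remainder | Threshold |
|---|---|---|---|---|---|
| 1 | $(p,i)$ | 11 | $pG+i$ | $x_p[i]-pQ$ | $-1$ |
| 2 | $(p,q,k)\in F$ | 12 | $(q-p)G+k$ | $y_{p,q}[k]+pQ$ | $(11B+pG)W-W/2$ |
| 3 | $(q,l)$ | 14 | $-qG-l$ | $z_q[l]$ | $20BW$ |

In absolute value, offsets are at most $B/4-1$ and remainders are at most $W/4$. Each cost is therefore within $BW/4$ of $\tau BW$.

Consider a safe sequence with total in $(\Delta,\Delta+W/2]$. Two actions cost at most $28.5BW$ and four cost at least $43BW$, so the sequence has exactly three. Their values of $\tau$ sum to 37, since otherwise the total would differ from $\Delta$ by at least $BW/4\ge2W$. The only such combination is $11+12+14$. Only type 1 can come first, and type 3 cannot come second, so the types appear in order.

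Let the three labels be $(p',i)$, $(p,q,k)$ and $(q',l)$. The first cost is within $W/4$ of $(11B+p'G+i)W$. Hence the second action is available exactly when $p'\ge p$. The total is $\Delta+\mu W+\nu$, where
$$\mu=(p'-p+q-q')G+i+k-l,$$
$$\nu=x_{p'}[i]+y_{p,q}[k]+z_{q'}[l]-(p'-p)Q.$$

Since $|\nu|\le MQ=W/4$, we must have $\mu=0$ and $\nu>0$. As $Q=3V$ and $p'\ge p$, the inequality $\nu>0$ forces $p'=p$. As $|i+k-l|<G$, the equation $\mu=0$ then forces $q'=q$ and $l=i+k$. So (4) holds.

Conversely, suppose (4) holds. The sequence $(p,i),(p,q,k),(q,i+k)$ is safe: its second action is available by the above, and its first two actions cost at least $22.5BW$. Its total lies in $(\Delta,\Delta+W/4]$. Any $(1+\varepsilon)$-approximation then has total at most
$$\Delta+W/4+38BW\varepsilon=\Delta+W/2.$$
Comparing the returned total with $\Delta+W/2$ therefore decides (4). ∎

**Corollary 2.** *(a) If OptRep has an FPTAS running in $\tilde O((n+1/\varepsilon)^\kappa)$ time, with $\kappa\ge1$, then one can test in $\tilde O(L^\kappa)$ time whether integer arrays of length $O(L)$ satisfy $x[i]+y[k]\le z[i+k]$ for all $i,k$.*

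*(b) If OptRep has an FPTAS running in $\tilde O(n+\varepsilon^{-(2-\gamma)})$ time, with $0<\gamma\le1$, then a negative triangle in an integer-weighted tripartite graph with parts of sizes $M$, $M$ and $\lfloor M^{\gamma/2}\rfloor$ can be detected in $\tilde O(M^2)$ time.*

*Proof.* For (a), take $M=1$ and negate $z$.

For (b), take $L=\lfloor M^{\gamma/2}\rfloor$ and use only triples with $k=0$. Let $x_p[i]$, $y_{p,q}[0]$ and $z_q[i]$ be the negated edge weights, after giving missing edges a large positive weight. Set $z_q[l]=0$ for $l\ge L$. Then (4) holds exactly when there is a negative triangle. We have $n=O(M^2)$ and $(ML)^{2-\gamma}\le M^2$. ∎

The problem in (a) is MaxConv UpperBound, which is subquadratically equivalent to $(\min,+)$-convolution [Cygan et al., 2019]. We know no faster way to solve it than computing the convolution. The conclusion of (b) is a near-linear-time algorithm on dense graphs of that shape, and we know of none for any fixed $\gamma>0$. These are consequences of faster schemes, and are not unconditional lower bounds.

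## 6 Future Work

Our bounds do not match. For $n\approx1/\varepsilon$, Theorem 2 gives exponent $1+1/(3-\rho)\approx1.858$, while Corollary 2(a) presents an obstacle only below $\rho\approx1.834$. The loss comes from step (ii) of Algorithm 2, which handles newly released actions one at a time. It is open whether this loss can be avoided.

It would also be useful to obtain the additive guarantee of Theorem 3 in the time of Theorem 2, and to extend the cover argument to asymmetric games, where each player has her own hazing total. Lastly, we have not run experiments. Algorithm 1 uses only elementary operations and is the natural candidate for a practical comparison.

## References

- J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
- R. E. Berker and V. Conitzer. Computing optimal equilibria in repeated games with restarts. *IJCAI*, pages 2669–2677, 2024.
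- K. Bringmann and V. Nakos. A fine-grained perspective on approximating Subset Sum and Partition. *SODA*, 2021. arXiv:1912.12529.
- L. Chen, J. Lian, Y. Mao, and G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.
- M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15(1), 2019.
- M. J. Fischer and L. J. Stockmeyer. Fast on-line integer multiplication. *Journal of Computer and System Sciences*, 9(3), 1974.
- H. Fleischmann, K. Fragkia, and R. E. Berker. Beyond symmetry in repeated games with restarts. *IJCAI*, 2025. arXiv:2505.14847.
- O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4), 1975.
- K. Jansen and S. E. J. Kraft. A faster FPTAS for the unbounded knapsack problem. *European Journal of Combinatorics*, 68, 2018.
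- K. Jansen and L. Rohwedder. On integer programming and convolution. *ITCS*, 2019.
- H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza. An efficient fully polynomial approximation scheme for the Subset-Sum problem. *Journal of Computer and System Sciences*, 66(2), 2003.
- B. Russell, C. Leung, and P. Turrini. Convergence of replicator dynamics in the repeated prisoner's dilemma with restarts. arXiv:2606.18965, 2026.
- H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792, version of December 25, 2026. Liu's algorithm is cited there as [Liu26].

## A Missing Proofs

### A.1 Proof of Claim 1

Write $h=h_{\max}$, $\Sigma=\Sigma_j$ and $T=T_j$. We first describe a chain of subsets $S_0,\dots,S_m$ of $\Sigma$ with $m=O(\log(2\Delta))$. Each $S_e$ lies in a known interval $V_e$ of length $2h$, and
$$S_0=\{0,h_1,\dots,h_j\},\qquad S_{e+1}\subseteq S_e+S_e,\qquad S_m=\Sigma\cap[T-h,T+h].$$
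The algorithm uses only the intervals. The sets serve the analysis.

For $0\le e\le\lceil\log_2(2h)\rceil$, let $S_e$ consist of the sums of at most $2^e$ of the costs $h_1,\dots,h_j$, with repetition, that lie in $V_e=[0,2h]$. Dividing the summands into two groups of at most $2^e$ shows that $S_{e+1}\subseteq S_e+S_e$. Since costs are positive integers, the last of these sets is $\Sigma\cap[0,2h]$.

Next, let $f$ be the least nonnegative integer with $T/2^f\le h$. Continue the chain with the sets
$$\Sigma\cap[T/2^g-h,\;T/2^g+h],\qquad g=f,f-1,\dots,0.$$
The first is a subset of its predecessor $\Sigma\cap[0,2h]$, which contains 0, so the required inclusion holds there.

For $g<f$, take an element $\sigma$ of the set for $g$ and write it as a sum of costs. Its partial sums rise from 0 to $\sigma$ in steps of at most $h$, so one of them, $\sigma'$, is within $h/2$ of $\sigma/2$. Also, $\sigma/2$ is within $h/2$ of $T/2^{g+1}$. Both $\sigma'$ and $\sigma-\sigma'$ therefore belong to the set for $g+1$. This completes the chain.

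Now let $Z_0$ consist of the least and greatest elements of $S_0$ of each index. It can be updated in constant time as $j$ increases. Let $Z_{e+1}$ consist of the elements of $Z_e\oplus Z_e$ within distance $d$ of $V_{e+1}$. Each $Z_e$ is a subset of $\Sigma$, has $O(1/\varepsilon)$ elements, and lies in an interval of length $2h+2d\le4h$.

We show by induction that $\operatorname{cov}(S_e)\subseteq\operatorname{cov}(Z_e)$. For $e=0$, this follows from Lemma 1(a). For the inductive step, Lemma 1(b) and (3) give
$$\begin{aligned}\operatorname{cov}(S_{e+1})&\subseteq\operatorname{cov}(S_e)+S_e\subseteq\operatorname{cov}(Z_e)+S_e\\&=Z_e+\operatorname{cov}(S_e)\subseteq Z_e+\operatorname{cov}(Z_e)=\operatorname{cov}(Z_e\oplus Z_e).\end{aligned}$$
An element that covers a point of $\operatorname{cov}(S_{e+1})$ is within distance $d$ of $S_{e+1}$, so it is kept in $Z_{e+1}$. We may thus take $J_j=Z_m$. By Lemma 2, the $m$ steps take $\tilde O(\varepsilon^{-\rho})$ time.

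To expand an element of $Z_m$, give it multiplicity 1. For $e=m,\dots,1$, pass the multiplicity of each element of $Z_e$ to both members of the pair that produced it, adding up the amounts that arrive at the same element. This takes $O(1/\varepsilon)$ operations per level and preserves the weighted sum. The multiplicities on $Z_0\setminus\{0\}$ are the required numbers of copies of the actions. ∎
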